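# Universal Feature Selection Beyond the Local Regime: Exchangeable Attributes, Noisy Observations and a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimality of singular value decomposition (SVD) features for inferring an unknown attribute is a local theorem: the data distribution is fixed and the attribute strength tends to zero. This paper treats attributes of arbitrary strength on finite alphabets. Performance is the exact error exponent for distinguishing two independently drawn attribute values from empirical feature means, averaged over the prior. We consider all exchangeable priors, including Dirichlet priors, under which each conditional law of the observation dominates $\beta$ times its marginal, as happens with resampling noise. With $p$ the smallest symbol probability, we construct at most $k(1+\lceil\log_2(1/p)\rceil)$ features that do not depend on the prior. For every such prior, they attain the exponent of the best $k$ features designed for it, up to a factor depending only on $\beta$. The logarithm is necessary in the worst case. In contrast, a number of SVD features proportional to $1/p$ can fall short of one good feature, and second-moment symmetry alone admits no comparable guarantee.**

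***Index Terms*—Universal feature selection, error exponents, exchangeability, Dirichlet priors, contrastive learning.**

## I. Introduction

Features often have to be chosen before the inference task is known. Huang, Makur, Wornell and Zheng [2] and Xu et al. [3] model the task as a random attribute of the data. They show that if its prior is spherically symmetric, then the SVD of the canonical dependence matrix gives the best average error exponent. Tang and Han [1] replace spherical symmetry by a condition on second moments and allow noisy observations.

These theorems fix the data distribution and let the attribute strength $\epsilon$ tend to zero. The recent distributed extension [4] also assumes weak dependence. The remainder terms depend on the smallest symbol probability, which is a serious restriction on the large alphabets that motivate the theory.

The relaxation in [1] opens a way past this restriction. A spherically symmetric prior must fit in a ball inside the probability simplex, whereas a prior with symmetric second moments can fill the whole simplex. We can therefore ask whether universal features exist at every attribute strength, and what they are.

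We answer this question for the averaged pairwise exponent of [3]. Our priors are the exchangeable ones, which have exactly symmetric second moments. We assume a noise floor $\beta>0$ (Definition 2), and constant factors may depend on $\beta$ but on nothing else. Writing $p$ for the smallest symbol probability, our contributions are:

- A formula for the optimal exponent of $k$ features up to a constant factor, and $O(k\log(1/p))$ features that attain it for all exchangeable priors at once (Theorem 2). For a known Dirichlet prior, $k$ features suffice.
- A worst-case lower bound of $\Omega(k\log(1/(kp)))$ features, valid already for Dirichlet priors (Theorem 7).
- The worst-case efficiency of SVD features, which is of order $\min\{1,(\alpha+1)p\}$ under a Dirichlet prior of concentration $\alpha$ (Theorem 8).
- A proof that under second-moment symmetry alone, universality can require a number of features linear in the alphabet size (Theorem 9).
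- A construction by convex programming and random projection, which gives the guarantee in expectation using further logarithmic factors in the number of features (Theorem 10).

The tendency of singular vectors to concentrate on small sets is familiar from spectral clustering [6]. Our score extends the H-score of [3] and resembles variational estimators of divergences [7]. A different, minimax formulation of task-independent representations is studied in [5].

## II. Preliminaries

Data alphabets are finite, logarithms are natural unless a base is shown, and $C$ denotes an absolute constant. Let $(X,Z)$ have strictly positive marginals $P$ and $Q$, and let $p=\min_xP(x)$. We write $Q[h]$ for the mean of $h$ under $Q$. Expectations over $x\sim P$ and over $(x,z)\sim P\times Q$ are written $\mathbb E_x$ and $\mathbb E_\otimes$. Define
$$L(x,z)=\frac{P_{X,Z}(x,z)}{P(x)Q(z)},\qquad A=L-1 .$$
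Then $0\le L\le 1/p$, and $L$ has mean one in each variable separately.

The *canonical dependence matrix* has entries $\sqrt{P(x)Q(z)}\,A(x,z)$. Its SVD gives $A(x,z)=\sum_i\sigma_i\bar f_i(x)\bar g_i(z)$, with orthonormal functions $\bar f_i$, $\bar g_i$ and $\sigma_1\ge\sigma_2\ge\cdots$. Let $A_k$ be the sum of the first $k$ terms, and let $S_k=\sum_{i\le k}\sigma_i^2$. The *SVD features* are $\bar g^k=(\bar g_1,\dots,\bar g_k)$.

We use the nonnegative convex functions
$$\rho(s)=e^{-s}-1+s,\qquad \psi(s)=\cosh s-1 .$$
They satisfy $\rho(s)+\rho(-s)=2\psi(s)$ and $\psi(s)\ge s^2/2$. Both are at most $s^2$ when $|s|\le1$. For $0\le\lambda\le1$,
$$\rho(\lambda s)\le\lambda\rho(s),\qquad\psi(\lambda s)\le\lambda^2\psi(s).\tag{1}$$

## III. Problem Setup

Consider a Markov chain $U\leftrightarrow X\leftrightarrow Z$, where $U$ is the attribute and $Z$ is observed. Taking $Z=\hat X$ or $Z=\hat Y$ gives the observation models for $U$ in [1], with no smallness assumption on the noise. The models for the other attribute are symmetric. Our features depend only on $P_{X,Z}$. This law is determined by $P_{\hat X,\hat Y}$ whenever the channel $X\to\hat X$ is known and invertible.

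A *prior* $\mu$ is the law of a random distribution $R$ on $\mathcal X$ with $\mathbb ER=P$. It describes $P_{X|U}(\cdot\mid u)$ for a random value $u$ of an attribute that may have infinitely many values. Draw $R_0,R_1$ independently from $\mu$. Let $Q_0,Q_1$ be the resulting laws of $Z$, and set $r_u=Q_u/Q$.

For features $g:\mathcal Z\to\mathbb R^k$, the exponent for distinguishing the two values is
$$E(g)=\min\Big\{\max_{u\in\{0,1\}}D(T_u\|Q_u):\ T_0[g]=T_1[g]\Big\},$$
where $T_0,T_1$ range over distributions on $\mathcal Z$. By Sanov's theorem, this is the best exponent of a test that thresholds a linear combination of empirical feature means. It is the quantity expanded locally in [2], [3]. Define
$$\bar E_\mu(g)=\mathbb E\,E(g),\qquad \bar E^*_k(\mu)=\sup_{g:\mathcal Z\to\mathbb R^k}\bar E_\mu(g).$$
The benchmark $\bar E_k^*(\mu)$ allows the features to depend on the prior.

For independent draws, the weak spherical symmetry of [1] with zero deviation, read on the tangent space of the simplex, says that for some $\tau$,
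$$\mathbb E\big(R[f]-P[f]\big)^2=\tau\operatorname{Var}_P(f)\quad\text{for all }f.\tag{2}$$
In our notation, the local theory gives the following.

**Theorem 1 (local theorem, [1]–[3]).** *Fix $P_{X,Z}$ and $k$ features $g$. Let $R=P+\epsilon\sqrt P\,\phi$, where $\phi$ has a fixed bounded law, and suppose (2) holds. Then $\bar E_\mu(g)\le\tau S_k/4+o(\epsilon^2)$ as $\epsilon\to0$, with equality for $g=\bar g^k$.*

To express ignorance of the attribute on the whole simplex, we use the following class.

**Definition 1 (exchangeable prior).** A prior is *exchangeable* if
$$R=\Big(1-\sum_iw_i\Big)P+\sum_iw_i\,\delta_{x_i},$$
where the random weights $w_i\ge0$ satisfy $\sum_iw_i\le1$, and the atoms $x_i$ are i.i.d. with law $P$ and independent of the weights.

These are the species sampling models [9]. To motivate them, regard the symbols as cells of a partition of a population $[0,1]$. By Kallenberg's representation [8, Ch. 1], every random distribution on the population whose law is invariant under measure-preserving relabelings induces a prior of this form. Independence of the atoms gives (2) with $\tau=\mathbb E\sum_iw_i^2$.

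Assume $\theta=\mathbb E\sum_iw_i>0$. Let $V$ be a size-biased weight, so that $\Pr(V\in B)=\theta^{-1}\mathbb E\sum_iw_i1\{w_i\in B\}$. Define the *scale* $v_\mu=\mathbb EV$ and the *spread* $\kappa_\mu=\mathbb EV^2/v_\mu^2$.

**Example 1.** The Dirichlet prior with parameter $\alpha P$ is exchangeable [10], with $\theta=1$ and $V\sim\mathrm{Beta}(1,\alpha)$. Hence $v_\mu=1/(\alpha+1)$ and $\kappa_\mu<2$.

**Definition 2 (noise floor).** The model has *floor* $\beta\in(0,1]$ if $r_u(z)\ge\beta$ for all $z$, almost surely.

Every prior has floor $\beta$ if the observation is replaced by an independent draw from $Q$ with probability $\beta$. Every channel has floor $\beta$ if $R\ge\beta P$ almost surely. We impose no upper bound on $r_u$.

## IV. Multiscale Feature Selection Framework

The features come from an objective that involves only pairs $(x,z)$.

**Definition 3 (contrastive score).** For $w\in(0,1]$ and a matrix $M:\mathcal X\times\mathcal Z\to\mathbb R$, let
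$$\begin{aligned}F_w(M)&=w\,\mathbb E_{P_{X,Z}}\big[1-e^{-M}\big]-\mathbb E_\otimes\big[wM+\cosh M-1\big]\\&=\mathbb E_\otimes\big[wAM-wL\rho(M)-\psi(M)\big].\end{aligned}$$
Set $J_k(0)=0$ and
$$J_k(w)=\max_{\operatorname{rank}M\le k}F_w(M),\qquad\Lambda_k(\mu)=\mathbb E\sum_iJ_k(w_i).$$
The *scale-$w$ features* $g_w$ are a basis of the span of the rows $M(x,\cdot)$ of a maximizer. The *multiscale features* $g^\star$ are the union of the $g_w$ over $w=2^{-j}$, $0\le j\le\lceil\log_2(1/p)\rceil$.

The maximum exists because $F_w$ is continuous and tends to $-\infty$ at infinity. Our main result follows.

**Theorem 2.** *Let $P_{X,Z}$ and $k\ge1$ be arbitrary, and let $\mu$ be exchangeable.*

*(a) If the model has floor $\beta$, then $\bar E_k^*(\mu)\le C_\beta\Lambda_k(\mu)$, where $C_\beta=36\beta^{-1}\log(e/\beta)$.*

*(b) The features $g^\star$, of which there are at most $k(1+\lceil\log_2(1/p)\rceil)$, satisfy $\bar E_\mu(g^\star)\ge\Lambda_k(\mu)/512$.*

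*(c) The features $g_{v_\mu}$, of which there are at most $k$, satisfy $\bar E_\mu(g_{v_\mu})\ge\Lambda_k(\mu)/(256(1+\kappa_\mu))$.*

*In particular, simultaneously for all exchangeable priors with floor $\beta$,*
$$\bar E_\mu(g^\star)\ge\frac{\bar E_k^*(\mu)}{512\,C_\beta}.$$

**Remark 1.** For a Dirichlet prior, (a) and (c) determine the optimal exponent as $(\alpha+1)J_k(1/(\alpha+1))$, up to factors depending only on $\beta$. As $w\to0$, the ratio $F_w(wM)/w^2$ tends to the H-score $\mathbb E_\otimes[AM-M^2/2]$, whose rank-$k$ maximizer is $A_k$. Thus the SVD is the small-scale end of our family.

**Remark 2.** Part (a) fails without a floor. If $Z=X$ is nonconstant and $R$ is a random point mass, then one injective feature has infinite average exponent.

We first replace the exponent by a supremum of functionals that are linear in $(r_0,r_1)$. Let
$$H(g)=\sup_{h\in\operatorname{span}(1,g)}Q\big[(r_1-r_0)h-r_1\rho(h)-r_0\rho(-h)\big].\tag{3}$$
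The integrand equals $r_1(1-e^{-h})+r_0(1-e^h)$.

**Lemma 3.** *We have $E(g)\ge H(g)/2$. If $r_0,r_1\ge\beta$, then $E(g)\le\log(e/\beta)H(g)$.*

*Proof.* Let $2B$ be the minimum of $D(T_0\|Q_0)+D(T_1\|Q_1)$ subject to $T_0[g]=T_1[g]$. Then $B\le E(g)\le2B$. Fenchel duality gives
$$2B=\sup_{h\in\operatorname{span}(g)}\big\{-\log Q_1[e^{-h}]-\log Q_0[e^h]\big\}.$$
Optimizing the additive constant in (3) yields $H(g)=2(1-e^{-B})\le 2B$.

Under the floor, $r_1e^{-h}+r_0e^h\ge2\beta$, so $B\le\log(1/\beta)$. The second claim follows from $B\le(1+B)(1-e^{-B})$. ∎

Let $J(w;g)$ be the maximum of $F_w$ over matrices whose rows lie in the span of the centered features $g-Q[g]$. For $k$ features, $J(w;g)\le J_k(w)$. Call $M$ *$w$-admissible* if
$$F_w(M)\ge0\quad\text{and}\quad\mathbb E_x\psi(M(x,z))\le4w\ \text{ for every }z.$$
The next lemma collects the properties of the score.

**Lemma 4.** *Let $v,w\in(0,1]$ and $t=w/v$.*

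1. *$F_w(\min\{1,t\}M)\ge\min\{t,t^2\}F_v(M)$. If $M$ is $v$-admissible, then $\min\{1,t\}M$ is $w$-admissible. Moreover $J_k(w)\le\max\{t,t^2\}J_k(v)$, and the same holds for $J(\cdot\,;g)$.*
2. *Any $M$ can be made $w$-admissible by setting some columns to zero, without decreasing $F_w$. Every maximizer in Definition 3 is $w$-admissible.*
3. *$J_k(w)\le w^2S_k/2$. The matrix $M=\frac14\min\{w,p\}A_k$ is $w$-admissible, and $F_w(M)\ge\frac18w\min\{w,p\}S_k$.*

*Proof.* 1) For $t\le1$, apply (1). For $t\ge1$, use $F_w(M)=tF_v(M)+(t-1)\mathbb E_\otimes\psi(M)$. Admissibility follows from (1). Exchanging $v$ and $w$ gives the last claim.

2) The score is a sum over columns. Delete each column whose contribution is negative, which does not increase the rank. For a remaining column, $\pi=\mathbb E_x\psi(M)$ satisfies
$$\pi\le w\,\mathbb E_x[L(1-e^{-M})]-w\,\mathbb E_xM\le w+w\sqrt{2\pi}\le w+w^2+\pi/2 .$$
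Hence $\pi\le4w$. A maximizer has no negative column.

3) The upper bound follows from $F_w(M)\le\mathbb E_\otimes[wAM-M^2/2]$ and the Eckart–Young theorem.

Next, $\sum_i\bar f_i(x)^2\le1/p$ and $\sum_i\sigma_i^2\bar g_i(z)^2=\mathbb E_xA^2\le1/p$. Therefore $|A_k|\le1/p$ and $\mathbb E_xA_k^2\le1/p$. With $c=\min\{w,p\}/4$, this gives $|M|\le1$ and $\mathbb E_x\psi(M)\le c^2/p\le w$. Finally,
$$F_w(M)\ge wcS_k-(1+w/p)c^2S_k\ge wcS_k/2.\qquad∎$$

The next two lemmas show that the exponent behaves additively over the atoms of the prior. The upper bound projects the optimal test onto single atoms, as in Hoeffding's decomposition [11].

**Lemma 5.** *If $\mu$ is exchangeable and the model has floor $\beta$, then any features $g$ satisfy $\bar E_\mu(g)\le C_\beta\,\mathbb E\sum_iJ(w_i;g)$.*

*Proof.* Condition on the weights. Let $i$ run over the atoms of both draws, with $s_i=1$ for $R_1$ and $s_i=-1$ for $R_0$. Then $\sum_iw_i\le2$ and $r_1-r_0=\sum_is_iw_iA(x_i,\cdot)$.

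Put $\ell(z)=\min_xL(x,z)\in[0,1]$, and write
$$r_u=d_u+\sum_{i\text{ in }R_u}w_i\big(L(x_i,\cdot)-\ell\big),$$
where $d_u$ depends only on the weights. Any finite set of atoms minimizes $L(\cdot,z)$ with positive probability. Thus $d_u(z)$ is the conditional essential infimum of $r_u(z)$, and $d_u\ge\beta$.

Because of the floor, (3) has a unique maximizer $h$, which is bounded and continuous in $(r_0,r_1)$. Define
$$\Omega=\mathbb E\,Q[\psi(h)],\qquad h_i(x,z)=s_i\,\mathbb E[h(z)\mid x_i=x].$$
Conditional Jensen's inequality gives
$$\mathbb EH(g)+2\beta\Omega\le\sum_iw_i\,\mathbb E_\otimes\big[Ah_i-(L-\ell)\rho(h_i)\big].\tag{4}$$
Center $h_i$ in both variables by setting
$$m_i=\mathbb E_xh_i,\qquad N_i=h_i-m_i,\qquad b_i(x)=Q[N_i(x,\cdot)],\qquad M_i=N_i-b_i.$$
The rows of $M_i$ lie in the span of the centered features, and $\mathbb E_\otimes[AM_i]=\mathbb E_\otimes[Ah_i]$. Also $Q[\psi(m_i)]\le\Omega$.

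Consider the map $Y\mapsto(\mathbb E[Y\mid x_i]-\mathbb EY)_i$, with counting measure on $i$. By independence, it has norm at most $1$ on $L^2$. It has norm at most $2$ on $L^\infty$. The Riesz–Thorin theorem therefore gives, for every $z$ and integer $n\ge1$,
$$\sum_i\mathbb E_xN_i(x,z)^{2n}\le2^{2n-2}\,\mathbb Eh(z)^{2n}.$$
Summing the power series of $\psi$ yields $\sum_i\mathbb E_\otimes\psi(N_i/2)\le\Omega/4$. By convexity,
$$\sum_i\mathbb E_x\psi(b_i/2)\le\Omega/4,\qquad\sum_i\mathbb E_\otimes\psi(M_i/4)\le\Omega/4.\tag{5}$$

Let $\lambda=\beta/18$. Since $\lambda M_i=\lambda h_i+\frac14(-4\lambda b_i)+\frac14(-4\lambda m_i)$, convexity and (1) give
$$\rho(\lambda M_i)\le\lambda\rho(h_i)+32\lambda^2\psi(b_i/2)+8\lambda^2\psi(m_i).$$
Multiply by $w_i(L-\ell)$, take $\mathbb E_\otimes$, and sum over $i$. Since $L$ has mean one in each variable, the last two terms contribute at most $8\lambda^2\Omega+16\lambda^2\Omega$. The remaining part of the penalty in $F_{w_i}(\lambda M_i)$ is
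$$w_i\ell\rho(\lambda M_i)+\psi(\lambda M_i)\le3\psi(\lambda M_i)\le48\lambda^2\psi(M_i/4),$$
which contributes at most $12\lambda^2\Omega$ by (5). Using (4),
$$\sum_iJ(w_i;g)\ge\sum_iF_{w_i}(\lambda M_i)\ge\lambda\big(\mathbb EH(g)+2\beta\Omega\big)-36\lambda^2\Omega=\lambda\,\mathbb EH(g).$$
Now average over the weights, recall that $i$ ranges over two draws, and apply Lemma 3. ∎

Conversely, tests for single atoms can be added together. Admissibility controls the exponential moments of their sum.

**Lemma 6.** *Let $\mu$ be exchangeable. Let $(M_w)_{0<w\le1}$ be a measurable family of $w$-admissible matrices with rows in $\operatorname{span}(1,g)$. Then*
$$\bar E_\mu(g)\ge\frac1{128}\,\mathbb E\sum_{i:\,w_i>0}F_{w_i}(M_{w_i}).$$

*Proof.* Condition on the weights, and index the atoms as in Lemma 5. Set $M_i=M_{w_i}$ for finitely many atoms of positive weight, and $M_i=0$ for the others. Let $m_i=\mathbb E_xM_i$, $N_i=M_i-m_i$ and $\lambda=1/128$. In (3), use the test
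$$h=\lambda\sum_is_iN_i(x_i,\cdot).$$

Fix $z$, and put $\pi_i=\mathbb E_x\psi(M_i)$ and $\pi=\sum_i\pi_i$. Admissibility gives $\pi\le8$. By convexity and (1), $\mathbb E_x\psi(2\lambda N_i)\le16\lambda^2\pi_i$. Since $N_i$ is centered,
$$\mathbb E_xe^{\pm2\lambda N_i}\le1+32\lambda^2\pi_i .$$
Also $\cosh(2\lambda m_i)\le1+4\lambda^2\pi_i$.

The variable $h^{(i)}=s_ih-\lambda M_i(x_i,z)$ is independent of $x_i$. By independence of the atoms, both $\mathbb E\psi(2h)$ and $\mathbb E\psi(2h^{(i)})$ are at most
$$e^{32\lambda^2\pi}-1\le64\lambda^2\pi.$$
Convexity gives
$$\rho(\pm h)\le\psi(2h),\qquad\rho(s_ih)\le\lambda\rho(M_i(x_i,z))+\psi(2h^{(i)}).$$
Each $r_u$ is a convex combination of $1$ and the functions $L(x_i,z)$, and $\mathbb E_xL=1$. Consequently,
$$\mathbb E[r_1\rho(h)+r_0\rho(-h)]\le\lambda\sum_iw_i\,\mathbb E_x[L\rho(M_i)]+128\lambda^2\pi .$$
Independence also gives $\mathbb E[(r_1-r_0)h]=\lambda\sum_iw_i\mathbb E_x[AM_i]$. Subtracting and averaging over $z$ yields
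$$\mathbb EH(g)\ge\lambda\sum_iF_{w_i}(M_i).$$
Let the finite set of atoms increase, average over the weights of the two draws, and apply Lemma 3. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 5.

For (b), let $M^v$ denote the maximizer at scale $v$, and let $v_0\le p$ be the smallest dyadic scale used. If $w>v_0$, choose the dyadic $v$ with $t=w/v\in(1/2,1]$ and put $M_w=tM^v$. By Lemma 4, $M_w$ is $w$-admissible and
$$F_w(M_w)\ge t^2J_k(v)\ge tJ_k(w)\ge J_k(w)/2.$$
If $w\le v_0$, put $t=w/v_0$ and $M_w=tM^{v_0}$. This matrix is also $w$-admissible, and
$$F_w(M_w)\ge t^2J_k(v_0)\ge w^2S_k/8\ge J_k(w)/4.$$
Lemma 6 now proves (b).

For (c), write $v=v_\mu$, $t_i=w_i/v$ and $T=V/v$. The Cauchy–Schwarz inequality gives
$$\mathbb E\min\{1,T\}\ge\mathbb E\frac T{1+T}\ge\frac{(\mathbb ET)^2}{\mathbb E[T(1+T)]}=\frac1{1+\kappa_\mu}.\tag{6}$$
Together with $\mathbb E\max\{1,T\}\le2$, this implies
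$$\mathbb E\sum_i\min\{t_i,t_i^2\}\ge\frac{\theta}{v(1+\kappa_\mu)},\qquad\mathbb E\sum_i\max\{t_i,t_i^2\}\le\frac{2\theta}v.\tag{7}$$
Apply Lemmas 4 and 6 with $M_w=\min\{1,w/v\}M^v$. We obtain
$$\bar E_\mu(g_v)\ge\frac{\theta J_k(v)}{128\,v(1+\kappa_\mu)},\qquad\Lambda_k(\mu)\le\frac{2\theta J_k(v)}v,\tag{8}$$
which proves (c). ∎

## V. Limits of Universality

Theorem 2 differs from Theorem 1 in three ways. It uses more features, it replaces the SVD, and it assumes more than (2). We show that each change is necessary, even with floor $1/2$.

**Theorem 7.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. For every $k$, there are joint distributions with $L\ge1/2$ and arbitrarily small $p$ such that any $K$ features satisfying $\bar E_\mu(g)\ge\gamma\bar E_k^*(\mu)$ for all Dirichlet priors $\mu$ have*
$$K\ge c_\gamma\,k\log\frac1{kp}.$$

*Proof.* Fix $b\ge4$ and an integer $m\ge1$. For $1\le j\le m$, set
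$$a_j=b^{-j},\qquad p_j=\frac{b^{3j-4m}}{4k},\qquad v_j=\frac{p_j}{a_j}\le\frac14 .$$
Let $P=Q$ give mass $p_j$ to each symbol $(j,l)$, $1\le l\le k$. The remaining mass, which exceeds $1/2$, goes to one further symbol. Then $p=p_1$ and $\log(1/(kp))\le4m\log b$. Define
$$\varphi_{jl}=\frac{1_{(j,l)}-p_j}{\sqrt{p_j}},\qquad A(x,z)=\sum_{j,l}a_j\varphi_{jl}(x)\varphi_{jl}(z).$$
At any $(x,z)$, at most two terms are negative, and each is at least $-1/b$. Thus every partial sum is at least $-1/2$, and $L=1+A$ defines a joint distribution with the stated marginals.

We may assume that the features $g_1,\dots,g_K$ are centered and orthonormal. Put $K_j=\sum_{l,s}Q[\varphi_{jl}g_s]^2$. The $\varphi_{jl}$ are the centered versions of an orthonormal system, so $K_j\le k$ and $\sum_jK_j\le K$. Fix $j$ with $K_j\le K/m$.

Split $A=A'+A''$, where $A'$ contains the levels $i<j$. We have
$$(1+A'')(1-e^{-M})\le(1+A'')M,\qquad A'(1-e^{-M})\le2|A'|+\psi(M),$$
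where the second bound uses $e^{-M}\le2+2\psi(M)$ and $A'\ge-1/2$. Therefore
$$F_{v_j}(M)\le2v_j\,\mathbb E_\otimes|A'|+\mathbb E_\otimes\big[v_jA''M-M^2/4\big].$$
Here $\mathbb E_\otimes|A'|\le4k\sum_{i<j}a_ip_i$. When the rows of $M$ lie in the span of $g$, the second term is at most $v_j^2\sum_{i\ge j}a_i^2K_i$. Summing the geometric series gives
$$J(v_j;g)\le kp_j^2\Big(\frac{10}{b^2}+\frac K{km}\Big).$$

On the other hand, $v_jA\ge1/2$ and $v_jL\le2$ at the $k$ points $x=z=(j,l)$. Let $M$ equal $1/12$ at these points and zero elsewhere. Then
$$J_k(v_j)\ge kp_j^2\Big(\frac1{24}-\frac3{144}\Big)=\frac{kp_j^2}{48}.$$

Take the Dirichlet prior with scale $v_j$. Lemmas 4 and 5, together with (7) and (8), give
$$\bar E_\mu(g)\le C\Big(\frac1{b^2}+\frac K{km}\Big)\bar E_k^*(\mu).$$
Choosing $b$ with $C/b^2\le\gamma/2$ forces $K\ge\gamma km/(2C)$. ∎

For $k\le p^{-1/2}$, this matches the order of the number of features in Theorem 2. The next theorem locates the scale at which SVD features stop being universal.

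**Theorem 8.** *(a) For every $P_{X,Z}$ and every exchangeable prior,*
$$\bar E_\mu(\bar g^k)\ge\frac{\min\{1,p/v_\mu\}}{512(1+\kappa_\mu)}\,\Lambda_k(\mu).$$

*(b) For every $K\ge1$ and $0<p\le1/(3K)$, there is a joint distribution with $L\ge1/2$ and smallest symbol probability $p$ such that every exchangeable prior satisfies*
$$\bar E_\mu(\bar g^K)\le C\,\frac{Kp}{v_\mu}\,\bar E_1^*(\mu).$$

*Proof.* (a) Lemma 4(3), Lemma 6 and (6) give
$$\bar E_\mu(\bar g^k)\ge\frac{\theta S_k}{1024}\,\mathbb E\min\{V,p\}\ge\frac{\theta S_k\min\{v_\mu,p\}}{1024(1+\kappa_\mu)}.$$
Lemma 4(3) also gives $\Lambda_k(\mu)\le\theta v_\mu S_k/2$.

(b) Take $K$ rare symbols of mass $p$, and two symbols $+$ and $-$ that share the remaining mass equally. The channel resamples from $P$ with probability $1/2$ and outputs $X$ with probability $1/4$. Otherwise it keeps a rare symbol and replaces a sign by a uniform sign.

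Then $Q=P$. The singular value $1/2$ has multiplicity $K$, and its singular functions are constant on $\{+,-\}$. The remaining nonzero singular value is $1/4$. Its function $f$ equals $\pm(1-Kp)^{-1/2}$ on the signs and zero elsewhere.

For $\bar g^K$, we may merge the two signs. Maximizing (3) pointwise then gives
$$H(\bar g^K)\le2\sum_{z\text{ rare}}|Q_1(z)-Q_0(z)|.$$
For a rare $z$, we have $Q_u(z)-p=\frac12\sum_iw_i(1\{x_i=z\}-p)$, whose mean absolute value is at most $\theta p$. Lemma 3 yields $\bar E_\mu(\bar g^K)\le7K\theta p$.

Now take $M_w(x,z)=wf(x)f(z)/36$. Since $|M_w|\le w/24$,
$$F_w(M_w)\ge\frac{w^2}{144}-\frac{2w^2}{576}=\frac{w^2}{288},$$
and $M_w$ is $w$-admissible. Lemma 6 gives $\bar E_1^*(\mu)\ge\theta v_\mu/C$. ∎

**Remark 3.** For Dirichlet priors and floor $1/2$, the worst ratio $\bar E_\mu(\bar g^k)/\bar E_k^*(\mu)$ over $k$ and over distributions with a given $p\le1/3$ is therefore of order $\min\{1,(\alpha+1)p\}$. Small $\epsilon$ does not prevent the failure. A single atom of weight $\epsilon\sqrt p$ keeps $R$ in the $\epsilon$-neighborhood used in [1], yet the ratio in (b) tends to zero with $p$ for fixed $K$ and $\epsilon\in(0,1]$.

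Finally, the second-moment condition that suffices locally does not suffice at finite strength.

**Theorem 9.** *Let $Z=X$ be uniform on $n=2^d$ symbols, and let $2\le k<n$. For any $K$ features $g$, there is a prior with floor $1/2$ that satisfies (2) and has*
$$\bar E_\mu(g)\le C\big(\sqrt{d/k}+K/n\big)\bar E_k^*(\mu).$$

*Proof.* Identify the alphabet with $\mathbb F_2^d$. Choose a set $\mathcal S$ of $k$ nontrivial characters such that
$$\Gamma(y)=\sum_{\chi\in\mathcal S}\chi(y)\le\sqrt{2kd}\quad\text{for all }y\ne0.$$
Such a set exists. By Hoeffding's inequality for sampling without replacement [12], a random $k$-set fails with probability at most $2^de^{-d}<1$.

Put $t=1/(2+2\sqrt{2kd})$ and $a=t\sqrt k\le1/4$. Let $R=P(1+\xi)$, where $\xi$ takes each of the following forms with probability $1/2$:
$$\xi(z)=t\big(n1\{z=x\}-1-\Gamma(x+z)\big),\qquad\xi=\pm a\chi .$$
Here $x$, the sign and $\chi\in\mathcal S$ are uniform. Then $\mathbb E\xi=0$ and $\xi\ge-1/2$. The first form equals $t\sum\chi(x)\chi(z)$, summed over the nontrivial characters outside $\mathcal S$. Hence (2) holds with $\tau=t^2/2$.

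Use $\mathcal S$ as the features. With probability at least $1/8$, both draws have the second form with different characters. The test $h=\xi_1/4$ then gives $H\ge a^2/8$. Thus $\bar E_k^*(\mu)\ge a^2/128$.

For the upper bound, obtain $\xi'$ from the first form by setting its value at $x$ to zero, and let $\xi'=\xi$ for the second form. Then
$$\xi\ge\xi'\ge-\tfrac12,\qquad Q[\xi-\xi']\le t,\qquad Q[\xi'^2]\le t^2(1+k)\le2a^2.$$
Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto $\operatorname{span}(1,g)$. Since $1-e^{\pm h}\le1$,
$$H(g)\le2t+\sup_{h\in\operatorname{span}(1,g)}Q\big[(\xi_1'-\xi_0')h-\psi(h)\big]\le2t+\|\Pi\xi_0'\|^2+\|\Pi\xi_1'\|^2.$$

Now relabel the alphabet in the prior by a uniformly random permutation. This preserves (2), the floor and $\bar E^*_k$. The average of $\|\Pi\xi'\|^2$ is at most $t^2+2a^2K/(n-1)$. By Lemma 3, some permutation therefore gives $\bar E_\mu(g)\le C(t+a^2K/n)$. The claim follows from $t/a^2\le6\sqrt{d/k}$. ∎

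With $k=d^2$, constant-factor universality under (2) thus needs $\Omega(n)$ features. For exchangeable priors with the same floor, $O(\log^3n)$ features suffice.

## VI. Computing the Features

Definition 3 involves a rank constraint. We remove it by a relaxation in the style of the max-norm [14], followed by a random projection [15]. Let $q=\min_zQ(z)$.

**Theorem 10.** *Solving $1+\lceil\log_2(1/p)\rceil$ convex programs, each of size polynomial in $|\mathcal X|$, $|\mathcal Z|$ and $\log(1/q)$, and applying Gaussian projections yields $O(k\log^3(2/p)\log(2/q))$ random features $g$. For every exchangeable prior, the mean of $\bar E_\mu(g)$ over the projections is at least $\Lambda_k(\mu)/C$.*

*Proof.* Fix a dyadic scale $w$. Put $a=\log(10/p)$ and $n=\lceil ka^2\rceil\ge4k$. Let $b_j=2^{-j}$ for $0\le j\le\lceil\log_2(1/q)\rceil$. For vectors $f_j(x)$ and $g_j(z)$, define
$$M(x,z)=\sum_j\langle f_j(x),g_j(z)\rangle,\qquad\Delta=\frac1n\sum_jb_j\,\mathbb E_x\|f_j(x)\|^2 .$$
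Maximize $F_w(M)-\Delta$ subject to
$$\|g_j(z)\|\le1,\qquad Q[\|g_j\|^2]\le b_j,\qquad\sum_j\|f_j(x)\|^2\le n.$$
This is a convex program in the Gram matrices of the vectors.

*The optimum is at least $J_k(w)/2$.* Let $M^*$ be a rank-$k$ maximizer, with row space $G$. Admissibility gives $|M^*|\le a$. By the Kiefer–Wolfowitz theorem [13], there is a distribution $\nu$ with $h(z)^2\le k\,\nu[h^2]$ for all $h\in G$ and all $z$.

Let the coordinates of $g_j$ be an orthonormal basis of $G$ for the squared norm $k(\nu[h^2]+Q[h^2]/b_j)$. Both constraints on $g_j$ then hold. For each nonzero row $h=M^*(x,\cdot)$, choose $j$ with $b_j\le Q[h^2]/\|h\|_\infty^2<2b_j$. Let $f_j(x)$ be the coordinate vector of $h/2$, and set all other $f$-vectors to zero. Then
$$\|f_j(x)\|^2\le\tfrac34ka^2,\qquad b_j\|f_j(x)\|^2\le k\,Q[\psi(h)].$$
Hence $\Delta\le\frac14\mathbb E_\otimes\psi(M^*)$. By (1), $F_w(M^*/2)\ge\frac12J_k(w)+\frac14\mathbb E_\otimes\psi(M^*)$, which proves the claim.

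*Rounding.* Take an optimal solution and independent standard Gaussian matrices $W_j$ with $n$ rows. Set
$$\tilde M=\frac1n\sum_j\langle W_jf_j,W_jg_j\rangle=M+\Xi,\qquad N=\frac1n\sum_j\|f_j\|^2\|g_j\|^2 .$$
Then $\mathbb E\Xi=0$, $0\le N\le1$ and $\mathbb E_\otimes N\le\Delta$.

For a standard Gaussian vector $\zeta$, the product $\langle\zeta,f\rangle\langle\zeta,g\rangle$ has the law of $c_1\zeta_1^2+c_2\zeta_2^2$, with $c_1^2+c_2^2\le\|f\|^2\|g\|^2$. Also $\log\mathbb Ee^{s(\zeta_1^2-1)}\le2s^2$ for $|s|\le1/4$. Thus $\log\mathbb Ee^{s\Xi}\le2s^2N$ for $|s|\le1/4$. With $\lambda=1/80$, this gives $\mathbb E\psi(2\lambda\Xi)\le16\lambda^2N$.

By convexity, $\rho(\lambda\tilde M)\le\lambda\rho(M)+\psi(2\lambda\Xi)$ and $\psi(\lambda\tilde M)\le\lambda\psi(M)+\psi(2\lambda\Xi)$. Therefore
$$\mathbb EF_w(\lambda\tilde M)\ge\lambda F_w(M)-16\lambda^2\,\mathbb E_\otimes[(wL+1)N].$$
Since $0\le N\le1$, we also have $F_w(N)\ge\frac12w\,\mathbb E_\otimes[LN]-2\Delta$. Combining the two bounds,
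$$\mathbb EF_w(\lambda\tilde M)+32\lambda^2F_w(N)\ge\lambda F_w(M)-80\lambda^2\Delta\ge J_k(w)/160 .$$

Choose whichever of $\lambda\tilde M$ and $N$ has the larger score, and apply Lemma 4(2). The result is $w$-admissible, has rank at most $n(1+\lceil\log_2(1/q)\rceil)$, and has expected score at least $J_k(w)/200$. Using these matrices in place of the maximizers in the proof of Theorem 2(b) completes the proof. ∎

## VII. Discussion

In the local regime, the strength of an attribute only rescales the exponent, so one SVD serves every symmetric prior. At finite strength, the weights of the atoms determine which features are useful. For exchangeable priors with a noise floor, this dependence is captured by the one-parameter score $F_w$. The SVD covers all scales below $p$, and each scale above $p$ can require new features. This is the source of the logarithmic price in Theorems 2 and 7. Theorem 9 shows that the weak symmetry of [1], which lets the global question be posed, must be strengthened to obtain a positive answer.

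The results have four limitations. They give constant-factor optimality, and the constants are large and not optimized. The upper bound needs a floor, and we have not determined its best dependence on $\beta$. The exponent is averaged over a pair of attribute values, so it does not control the least distinguishable pair among many. Finally, we assume that $P_{X,Z}$ is known. The score is an expectation over joint and independent pairs and can be estimated from data, but we have not studied its sample complexity.
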